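# SCONE: Learning and Controlling Causal Variables from Polynomially Many Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that sees only images would like to learn the causal variables of its environment and use them to act. Identifiability theorems show that the exact data distribution determines these variables. However, $K$ variables have exponentially many joint states, and an agent visits almost none of them. We prove that polynomially many episodes are nevertheless enough, for finite-valued variables with noisy, sparse dynamics and an arbitrarily entangled observation function. The key requirement is a variability condition, which holds for almost all mechanisms once every variable has a parent. For binary interactions with distinct patterns and asymmetric mechanisms, maximum likelihood recovers the variables, targets and mechanisms from as few as $\lfloor\log_2K\rfloor+2$ actions. For an arbitrary set of actions, our algorithm SCONE learns a near-optimal policy. Without variability, or without noise, every algorithm can need exponentially many episodes.

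## 1 Introduction

Causal representation learning seeks the variables and mechanisms behind high-dimensional observations (Schölkopf et al., 2021). A main motivation is control. If an agent observes $K$ sparsely interacting variables directly, it can learn to act from a number of samples polynomial in $K$ (Kearns and Koller, 1999). One hopes to keep this efficiency when the variables are hidden in images.

BISCUIT (Lippe et al., 2023) proposes a natural setting for this question. Each action switches every variable to one of two mechanisms, the targets are unknown, and logarithmically many actions can give each variable its own interaction pattern. Its theory concerns models that match the data distribution exactly. Its conclusion leaves the benefit for embodied agents to future work.

Exact identifiability does not establish such a benefit. An action that affects many variables can lead to a region of the state space that barely overlaps with the regions reached by other actions. A model can use different coordinates in different regions and lose only an exponentially small amount of likelihood. Over a long episode, the number of regions can itself be exponential. Indeed, most tractable classes of decision processes become intractable behind an unknown observation function (Amortila et al., 2024).

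We show that the environment's own noise overcomes this obstacle. Noise perturbs a few variables of the previous state, and the effects on the next frame reveal the causal variables within each region. Binary interaction patterns then align the regions. For control, a small set of test sequences makes even this alignment unnecessary. Our contributions are:

- We bound the error in the causal variables by the error in the observed distribution, with a factor polynomial in $K$. The factor depends on neither the observation function nor the starting distribution (Theorem 3.5).
- We give an algorithm that learns a near-optimal policy from polynomially many episodes. It does not need actions that affect variables individually, and it tolerates symmetries of the mechanisms (Theorem 3.6).
- We prove exponential lower bounds when variability or noise is removed (Theorem 6.1).

All bounds concern samples. We make no claim about running time.

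## 2 Preliminaries

There are $K$ causal variables with $v\ge2$ values each, so the state space is $\mathcal C=[v]^K$. The agent has a set $\mathcal R$ of $N$ actions. Frames lie in a countable set, and an unknown encoder $\phi$ maps each frame to a state.

An episode starts from a frame $X^0$ with an arbitrary fixed distribution, and $C^0=\phi(X^0)$. At each step $t=1,\dots,H$, the agent picks an action $R^t$, and

$$
C^t\sim\prod_{i=1}^K p_i(\cdot\mid C^{t-1},R^t),\qquad X^t\sim q(\cdot\mid C^t,R^t),\qquad \phi(X^t)=C^t .
$$

The kernel $q$ is otherwise arbitrary. It may be any injective function $X^t=g(C^t)$. It may also contain nuisance noise, or depend on the action, as when the robot is visible.

The agent also sees at most $K$ reward bits, drawn independently with means $y_j(C^{t-1},R^t)$. Its reward is their average. A policy is *$\alpha$-optimal* if its expected total reward is within $\alpha$ of the best possible.

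The actions are divided into known *families*. By default every action is its own family, which places no restriction on how actions differ. If all actions touch few variables and share $q$, they can instead form one family. We assume the following, with known bounds $\eta$ and $d$.

- **Noise.** Every probability $p_i(a\mid u,r)$ is at least $\eta>0$.
- **Sparsity.** Under each action, each $p_i$ and each $y_j$ depends on at most $d$ coordinates of the state, and each coordinate affects at most $d$ of the $p_i$. Two actions in one family share $q$, and at each state they differ in at most $d$ of the $p_i$.

The graph is unknown. The learner has a finite class $\mathcal H$ of models $(p,y,q,\phi)$ satisfying these two assumptions, and $\mathcal H$ contains the true model $\mathcal M$. Our bounds depend on it only through $\log|\mathcal H|$.

We mark a fitted model with hats and write $\hat C^t=\hat\phi(X^t)$. Let $h^2(P,\hat P)=\sum_x(\sqrt{P(x)}-\sqrt{\hat P(x)})^2$. A model *fits to within $\epsilon$* under a policy if its law of episodes, started from the true law of $X^0$, is within $\epsilon$ of the true one in $h^2$.

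## 3 Learning Causal Variables

We first fix the identifiability class and the conditions. An example then shows what can go wrong with finite data, and the results follow.

### 3.1 Identifiability Class and Definitions

**Definition 3.1.** A *relabeling* $\tau$ consists of a permutation $\pi$ of the variables and permutations $\kappa_1,\dots,\kappa_K$ of the values. It acts on pairs by $\tau(i,a)=(\pi(i),\kappa_i(a))$, and on states by $(\tau c)_{\pi(i)}=\kappa_i(c_i)$. The relabelings form a group $G$ of order $K!\,(v!)^K$.

We also write $p(i,a\mid u,r)$ for $p_i(a\mid u,r)$.

**Definition 3.2.** The model has *variability* $\gamma\in(0,1]$ if the following holds for every family $A$ and every nonzero array $\lambda\in\{-2,\dots,2\}^{K\times v}$ whose rows sum to zero. The function

$$
F_\lambda(u,r)=\sum_{i,a}\lambda_{ia}\log p_i(a\mid u,r)
$$

takes two values on $\mathcal C\times A$ that differ by at least $\gamma$.

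This condition is modeled on the time variability of Lippe et al. (2023). Theirs asks for linear independence of the interaction effects. Ours concerns the mechanisms within each family, and only excludes relations with small integer coefficients. It typically holds as soon as every variable has a parent.

**Proposition 3.3.** *Fix a sparse graph for each action. Suppose that in every family, every variable has a parent under some action. Write $p_i(a\mid u,r)\propto\exp\theta_{ia}(u_{\mathrm{pa}(i)},r)$, and let the logits $\theta$ of each action be independent with densities at most $D$. Then variability $\gamma$ fails with probability at most $2\gamma D\,KN5^{dv}$.*

Variability can also come from the actions. For binary variables, it holds if each family contains, for each variable, two actions that at some state differ only in that variable's log-odds, and by at least $\gamma$. Binary independently controllable factors (Thomas et al., 2017) are therefore a special case.

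The next definition is needed only for Theorem 3.5. For mechanisms $m,m'$, let

$$
\operatorname{dist}(m,m')=\min_{\kappa}\max_{u,a}|m(a\mid u)-m'(\kappa(a)\mid u)|,
$$

where $\kappa$ ranges over permutations of $[v]$. Let $m\circ\sigma$ denote the mechanism $u\mapsto m(\cdot\mid\sigma u)$.

**Definition 3.4.** A model has *binary interactions* if $p_i(\cdot\mid u,r)=m_{i,f_i(r)}(\cdot\mid u)$ for functions $f_i:\mathcal R\to\{0,1\}$. It has *distinct interaction patterns* if the $2K$ sets $\{r:f_i(r)=b\}$ are nonempty and distinct. It is *asymmetric* if:

1. the $2K$ mechanisms $m_{i,b}$ are pairwise at distance at least $\gamma$;
2. every relabeling $\rho\neq\mathrm{id}$ that permutes only values satisfies $\operatorname{dist}(m_{i,b}\circ\rho,m_{i,b})\ge\gamma$ for some $(i,b)$.

Distinct patterns exist exactly when $K\le2^{N-1}-1$, that is, when $N\ge\lfloor\log_2K\rfloor+2$.

### 3.2 Intuition: A Wall of Switches

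Consider $K$ binary switches, each depending only on its own past. Under mechanism $b$, a switch turns on with probability $(2b+1)/400$ and off with probability $(2b+2)/400$. The patterns are distinct, except that $f_1=f_2$. An episode has five steps, and starts with all switches off or all on, with equal probability. All our other conditions hold with $\eta=\gamma=1/400$.

Let the true frame show the state. Let a second model have the same dynamics, but exchange switches 1 and 2 in the frame whenever most of the others are on. This majority changes during an episode with probability $e^{-\Omega(K)}$, and the exchange preserves the dynamics. Hence the second model fits to within $e^{-\Omega(K)}$.

Yet any single relabeling differs from the identity or from the exchange. By Lemma A.1(b), it is wrong on a fraction at least $\eta^2/2-e^{-\Omega(K)}$ of the frames. An exact fit would exclude the second model, but polynomially many episodes cannot.

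The second model is still correct within each region, and we show that this is always so. Take four frames whose learned states form a square: a base state, two single changes, and both changes together. The alternating sum of their fitted log-likelihoods does not depend on the previous frame. If the fit is good, the true log-likelihoods nearly share this property. Variability then forces the true states to satisfy the same additive relation. A map that respects almost all squares must act coordinate by coordinate.

### 3.3 Learnability Results

Throughout, $\Lambda$ denotes a quantity bounded by $(KNv/\eta\gamma)^{O(d^2)}$. For bounded degree it is polynomial in all other parameters.

**Theorem 3.5 (Variables).** *Let $\mathcal M$ and $\widehat{\mathcal M}\in\mathcal H$ have binary interactions, and suppose:*

1. ***(Observations)*** *$\widehat{\mathcal M}$ fits to within $\epsilon$ on episodes of five uniformly random actions;*
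2. ***(Patterns)*** *$\mathcal M$ has distinct interaction patterns and is asymmetric;*
3. ***(Variability)*** *$\mathcal M$ has variability $\gamma$.*

*Then a single relabeling $\tau^\star$ satisfies*

$$
\Pr\big(\hat C^3\ne\tau^\star C^3\big)\le\Lambda\epsilon .
$$

*If $\epsilon\le1/\Lambda$, then corresponding variables have the same interaction pattern, up to exchanging 0 and 1. Moreover, for all $i,a,r$ and all $v^K$ states $u$,*

$$
\big|\hat p(\tau^\star(i,a)\mid\tau^\star u,r)-p(i,a\mid u,r)\big|\le\Lambda\sqrt\epsilon .
$$

With probability $1-\beta$, maximum likelihood on $n$ episodes achieves $\epsilon=2\log(|\mathcal H|/\beta)/n$ (Lemma A.1(f)). The probability of misreading even one variable therefore decays as $1/n$. The mechanisms are accurate also at states that were never visited.

**Theorem 3.6 (Control).** *Let $\mathcal M$ satisfy noise and sparsity, and have variability at least a known $\gamma$. For every $\alpha\in(0,1]$, SCONE uses at most*

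$$
\Lambda\,(H/\alpha)^{O(1)}\log(2|\mathcal H|)
$$

*episodes and returns an $\alpha$-optimal policy with probability at least $9/10$.*

Theorem 3.6 allows interactions that are non-binary or depend on the state. It applies, for example, to two actions that both affect every variable. With Proposition 3.3, it covers all but a small fraction of the noisy mechanisms on any bounded-degree graph without parentless variables, for fixed $v$. The observation function may be chosen adversarially after the mechanisms.

## 4 SCONE

SCONE (**S**ample-efficient **CON**trol from **E**ntangled observations) combines maximum likelihood with planning. We describe the policy first, and then the test sequences it relies on.

### 4.1 Overview

For a family $A$, an *$A$-step* plays a uniformly random action of $A$. A *word* is a sequence of families, played as a sequence of such steps. To *fit* a list of policies means to run each for $n$ fresh episodes, cut off at step $H$, and to maximize the likelihood over $\mathcal H$.

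Let $V_m(u)$ and $Q_m(u,r)$ be the optimal values with $m$ steps left. Given a set $W$ of test words, SCONE builds its policy forward in time. For $t=0,\dots,H-1$:

1. Fit the following policies, for all families $A,A'$ and all $w\in W\cup\{\emptyset\}$: follow $\pi_0,\dots,\pi_{t-1}$, then play the word $AA'w$.
2. Using the fitted model, set $\pi_t(x)=\arg\max_r\hat Q_{H-t}(\hat\phi(x),r)$.

Different stages may use different coordinates. This is harmless, because optimal values do not depend on coordinates.

### 4.2 Test Words

A fitted model might change its coordinates after each action. Such errors could cancel on almost all words and matter only on a rare, valuable one. The test words exclude this.

Draw a grid of spacing $\xi$ with a uniformly random offset, once for the whole run. The *table* $T_A$ of a model lists the grid cells containing $p(i,a\mid u,r)$ and $y_j(u,r)$, for $r\in A$. Write $T=(T_A)_A$.

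For $\sigma,\tau\in G$, the table $(\sigma,\tau)T_A$ moves the transition entry at $((i,a),u,r)$ to $(\tau(i,a),\sigma u,r)$, and the reward entry at $(j,u,r)$ to $(j,\sigma u,r)$. For any two arrays $T,T'$ of this shape and a word $w=A_1\cdots A_m$, define

$$
\mathrm{Iso}_w(T,T')=\big\{\sigma_0\in G:\ \exists\,\sigma_1,\dots,\sigma_m\in G\ \ \forall k,\ \ T'_{A_k}=(\sigma_{k-1},\sigma_k)T_{A_k}\big\}.
$$

Write $T\sim_wT'$ if this set contains the identity. Call $w$ *open* for $(T,W)$ if some $T'$ satisfies $T\sim_{w'}T'$ for all $w'\in W$, but not $T\sim_wT'$.

If $H\le2$, take $W=\emptyset$. Otherwise fix a family $A_0$, let $W$ consist of all one-letter words, and repeat:

1. Fit the words $A_0A_0w$ for $w\in W$, obtaining tables $\hat T$.
2. If a word of length at most $H-2$ is open for $(\hat T,W)$, add a shortest one to $W$. Otherwise stop.

Step 2 is a finite search that uses no data. Each added word halves the set of remaining coordinate errors (Lemma A.5). The values of $\xi$ and $n$ are given in Appendix A.2.6.

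## 5 Related Work

**Causal Representation Learning.** Auxiliary variables (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020), temporal structure (Lachapelle et al., 2022; Yao et al., 2022) and interactions (Lippe et al., 2022, 2023) give identifiability from exact distributions. From this literature we take the cancellation of the observation function in log-likelihood differences. Acartürk et al. (2024) and Lee et al. (2026) prove finite-sample bounds under linear mixing, the latter with logarithmically many unknown interventions. Klindt et al. (2026) and Zhang et al. (2026) prove approximate recovery of Gaussian latent states, up to an orthogonal map.

**Reinforcement Learning from Rich Observations.** Standard guarantees scale with the number of latent states or the rank of the transitions (Du et al., 2019; Agarwal et al., 2020). Here both can be $v^K$. The closest result is that of Misra et al. (2021). It is polynomial in $K$, but each part of the observation must be emitted by a single variable. Amortila et al. (2024) allow entangled observations under latent pushforward coverability, whose coefficient is exponential in $K$ already for the wall of switches. They need only a class of encoders, whereas we use a class of generative models, as do Agarwal et al. (2020) and BISCUIT.

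**Proof Techniques.** Our use of squares resembles direct sum testing (Dinur and Golubev, 2019), and test words are in the spirit of Angluin (1987). Forward training follows Ross and Bagnell (2010). Randomly shifted grids are used as in Impagliazzo et al. (2022). The first lower bound uses a randomized encoding of parity (Applebaum et al., 2006).

## 6 Hard Environments

Neither variability nor noise can be dropped from Theorem 3.6.

**Theorem 6.1.** *For infinitely many $K$, there are classes with $v=N=2$, $d\le4$, $H=O(K)$, $\log|\mathcal H|=O(K)$ and deterministic observations, on which every algorithm needs $2^{\Omega(K)}$ episodes to find a $1/4$-optimal policy with probability $1/2$. Such classes exist:*

- *(a) with noise $\eta=\Omega(K^{-2})$, but without variability;*
- *(b) with variability $\gamma=1$, but with exponentially small noise.*

In (a), some variables are redrawn as fair coins at every step, as under a perfect intervention. The observation function scrambles these coins so as to hide the dynamics. With observed variables, the same environment is easy to learn.

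## 7 Conclusion

In noisy, sparse systems with variability, polynomially many episodes suffice for near-optimal control under any observation function in the learner's class. With distinct binary interaction patterns and asymmetric mechanisms, they also suffice to recover the causal model.

The results cover finite-valued variables, such as doors and switches, and do not contain the continuous setting of Lippe et al. (2023). Variability also excludes perfect interventions on many variables at once. Continuous variables, classes of encoders without a generative model, and efficient computation remain open.

## Appendix A Proofs

### A.1 Glossary

| Symbol | Meaning |
|---|---|
| $B_k(c)$ | States that differ from $c$ in at most $k$ coordinates |
| $\mathbf e(c)$ | The one-hot array $(\mathbf 1[c_i=a])_{i,a}$ |
| $P(\cdot\mid x,r)$ | Law of the next frame and reward bits |
| $D(x,A)$ | $\sum_{r\in A}h^2\big(P(\cdot\mid x,r),\hat P(\cdot\mid x,r)\big)$ |
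| $\mathrm{err}(c,A)$ | $\min_{\tau\in G}\sum_{r\in A}\Pr(\hat C^t\ne\tau C^t\mid C^{t-1}=c,R^t=r)$ |
| $\tau(c,A)$ | A fixed relabeling that attains this minimum |

A *noisy product law* is a product law on $\mathcal C$ whose marginal probabilities are all at least $\eta$. The value of $\Lambda$ may grow from line to line.

### A.2 Proof Steps

After some elementary facts, the argument has four steps:

1. A good fit near one previous state forces the next frame to be decoded up to a relabeling (A.2.2).
2. Consecutive relabelings match the mechanisms at all states (A.2.3).
3. Binary interactions make the relabelings equal, proving Theorem 3.5 (A.2.4).
4. Few test words certify all words (A.2.5), which leads to Theorem 3.6 (A.2.6).

#### A.2.1 Elementary facts

**Lemma A.1.** *Let $\nu$ be a noisy product law.*

- *(a) For $f\ge0$, $\ \mathbb E_{c\sim\nu}\sum_{u\in B_k(c)}f(u)\le(Kv/\eta)^k\,\mathbb E_\nu f$.*
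- *(b) Two different relabelings disagree with $\nu$-probability at least $\eta^2$.*
- *(c) If $F$ is a sum of functions of at most $d$ coordinates, then $\max_u|F(u)-F(c)|\le(2K)^d\max_{u\in B_d(c)}|F(u)-F(c)|$.*
- *(d) Let $h=h(P,\hat P)$. Every event satisfies $|P(E)-\hat P(E)|\le h$ and $\hat P(E)\le2P(E)+2h^2$. For $0<s\le1$, $\ P(|\log(\hat P/P)|>s)\le7h^2/s^2$.*
- *(e) If a model fits to within $\epsilon$, then $\mathbb E\,h^2\big(P(\cdot\mid X^{t-1},R^t),\hat P(\cdot\mid X^{t-1},R^t)\big)\le4\epsilon$ for every $t$.*
- *(f) Run each policy in a list for $n$ episodes. With probability $1-\beta$, the maximum likelihood model fits to within $2\log(|\mathcal H|/\beta)/n$ under all of them.*

*Proof.* (a) A ball has at most $(Kv)^k$ points, and $\nu(c)\le\eta^{-k}\nu(u)$ for $u\in B_k(c)$.

(b) Their quotient $\rho$ sends some pair $(i,a)$ to a different pair $(j,b)$. Then $\rho c\ne c$ whenever $c_i=a$ and $c_j\ne b$.

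(c) Let $u^S$ equal $u$ on $S$ and $c$ elsewhere. Mixed differences of order above $d$ vanish, so inclusion–exclusion gives

$$
F(u)-F(c)=\sum_{1\le|S|\le d}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\big(F(u^{S'})-F(c)\big).
$$

The sum has at most $K^d2^d$ terms.

(d) The first claim is Cauchy–Schwarz. The second follows from $\hat P\le2P+2(\sqrt{\hat P}-\sqrt P)^2$. On the last event, $(\sqrt{\hat P}-\sqrt P)^2\ge(1-e^{-s/2})^2P\ge s^2P/7$.

(e) Let $\mu,\hat\mu$ be the two laws of $(X^{t-1},R^t)$. The expectation equals $h^2(\mu\otimes P,\mu\otimes\hat P)$. By the triangle inequality and data processing, its square root is at most $h(\mu\otimes P,\hat\mu\otimes\hat P)+h(\hat\mu,\mu)\le2\sqrt\epsilon$.

(f) Apply Markov's inequality to the square root of the likelihood ratio. A model with $h^2>\epsilon$ under some listed policy reaches the true likelihood with probability at most $(1-\epsilon/2)^n\le e^{-n\epsilon/2}$. Sum over $\mathcal H$. ∎

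*Proof of Proposition 3.3.* For each family and each variable $i$, fix an action $r$ in the family and a parent $j$ of $i$ under $r$. Fix states $u,u'$ that differ only at $j$. Since the rows of $\lambda$ sum to zero, $F_\lambda(u,r)-F_\lambda(u',r)$ is an integer combination of logits. It involves only the rows of the children of $j$, so there are at most $5^{dv}$ such combinations. If row $i$ is nonzero, some logit has a nonzero coefficient, and the combination lies in $(-\gamma,\gamma)$ with probability at most $2\gamma D$. A union bound finishes the proof. ∎

#### A.2.2 Identification in one region

**Lemma A.2.** *Fix a state $c$ and a family $A$, and let $B=B_{2d}(c)$. Suppose that each $u\in B$ has a frame $x_u$ with $\phi(x_u)=u$ and $D(x_u,A)\le\delta$. Then $\mathrm{err}(c,A)\le\Lambda\delta$. Moreover, $\tau=\tau(c,A)$ satisfies*

$$
\big|\hat p(\tau(i,a)\mid\hat\phi(x_u),r)-p(i,a\mid u,r)\big|\le\Lambda\sqrt\delta\qquad(u\in B,\ r\in A).
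$$

*Proof.* Both claims are trivial unless $\delta\le1/\Lambda$, so assume this.

Let $P_{u,r}$ and $\hat P_{u,r}$ be the two laws of the next frame given $(x_u,r)$. Fix $r_0\in A$, and put $P_0=P_{c,r_0}$ and $\hat P_0=\hat P_{c,r_0}$. For $(u,r)\in B\times A$, sparsity shows that $P_{u,r}$ and $P_0$ differ in at most $2d^2+d$ factors $p_i$. Hence

$$
\eta^{3d^2}P_0\le P_{u,r}\le\eta^{-3d^2}P_0. \tag{1}
$$

Let $s=\gamma/(25(2K)^d)$. Let $\Omega$ be the set of frames $x$ in the support of $P_0$ such that

$$
|\log\hat P_{u,r}(x)-\log P_{u,r}(x)|\le s\qquad\text{for all }(u,r)\in B\times A.
$$

By (1), Lemma A.1(d) and a union bound, $P_0(\Omega^c)\le\Lambda\delta$. By Lemma A.1(d) again, $\hat P_0(\Omega^c)\le\Lambda\delta$.

**Additive relations are preserved.** Take $x_1,\dots,x_4\in\Omega$, not necessarily distinct, with

$$
\mathbf e(\hat\phi x_1)+\mathbf e(\hat\phi x_2)=\mathbf e(\hat\phi x_3)+\mathbf e(\hat\phi x_4).
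$$

We claim that $\lambda=\mathbf e(\phi x_1)+\mathbf e(\phi x_2)-\mathbf e(\phi x_3)-\mathbf e(\phi x_4)$ is zero. Its entries lie in $\{-2,\dots,2\}$, and its rows sum to zero.

Add the four log-likelihoods with signs $+,+,-,-$. Under $\hat P_{u,r}$, the terms from $\hat p$ cancel, and those from $\hat q$ do not depend on $(u,r)$. Under $P_{u,r}$, the sum is $F_\lambda(u,r)$ plus terms from $q$ that do not depend on $(u,r)$. The two sums differ by at most $4s$, so $F_\lambda$ varies by at most $8s$ on $B\times A$. By Lemma A.1(c), it varies by at most $16s(2K)^d+8s<\gamma$ on $\mathcal C\times A$. Variability gives $\lambda=0$.

The case $x_1=x_2$, $x_3=x_4$ shows that $\phi=\Psi\circ\hat\phi$ on $\Omega$, for some function $\Psi$ on $Z=\hat\phi(\Omega)$.

**Each true variable reads one learned variable.** Call $z$ *interior* if $B_2(z)\subseteq Z$. Let $\hat\nu$ be the law of $\hat\phi(X)$ under $\hat P_0$. It is a noisy product law with $\hat\nu(Z^c)\le\Lambda\delta$. By Lemma A.1(a), a point drawn from $\hat\nu$ is interior except with probability $\Lambda\delta$.

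Let $z$ be interior. Let $z'$ and $z''$ arise from changes in two different coordinates, and let $z'''$ contain both changes. Since $\mathbf e(z)+\mathbf e(z''')=\mathbf e(z')+\mathbf e(z'')$, the claim gives, for each $i$, an equality of multisets

$$
\{\Psi_i(z),\Psi_i(z''')\}=\{\Psi_i(z'),\Psi_i(z'')\}.
$$

So at least one of the two changes leaves $\Psi_i$ unchanged, and the double change has the same effect as the other one. Therefore, on $B_2(z)$, the function $\Psi_i$ agrees with a function $\psi_i^z:\mathcal C\to[v]$ that depends on at most one coordinate.

**The local maps agree.** A function of at most one coordinate is determined by its values on any ball of radius one. Hence adjacent interior points have the same map $\psi^z=(\psi^z_i)_i$.

Draw $z,\bar z$ independently from $\hat\nu$. Pass from $z$ to $\bar z$ by replacing the coordinates in order. Each of the $K+1$ points on this path has law $\hat\nu$. Except with probability $\Lambda\delta$, all are interior, and then $\Psi(\bar z)=\psi^z(\bar z)$. Fixing a suitable $z$ gives one map $\psi$ with $\hat P_0(\phi\ne\psi\circ\hat\phi)\le\Lambda\delta$. By Lemma A.1(d), the same bound holds under $P_0$.

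Under $P_0$, every assignment to one or two true variables has probability at least $\eta^2>\Lambda\delta$, so $\psi$ attains it. Thus each $\psi_i$ is a bijective function of one coordinate, and no two of them read the same coordinate. Hence $\psi\in G$, and $\psi^{-1}$ together with (1) gives $\mathrm{err}(c,A)\le\Lambda\delta$.

Finally, let $E=\{(\tau^{-1}\hat\phi(X))_i=a\}$. The fitted probability in the lemma equals $\hat P_{u,r}(E)$, which is within $\sqrt\delta$ of $P_{u,r}(E)$. By (1), the latter is within $\Lambda\delta$ of $p(i,a\mid u,r)$. ∎

#### A.2.3 Identification along an episode

Call $(\sigma,\tau)$ a *$\zeta$-match for $A$* if, for all $u\in\mathcal C$, all $r\in A$ and all $i,a,j$,

$$
|\hat p(\tau(i,a)\mid\sigma u,r)-p(i,a\mid u,r)|\le\zeta,\qquad|\hat y_j(\sigma u,r)-y_j(u,r)|\le\zeta. \tag{2}
$$

**Lemma A.3.** *Let the model fit to within $\epsilon$ under a policy whose step $t\ge2$ is an $A$-step. Put $\tau^t=\tau(C^{t-1},A)$.*

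- *(a) $\Pr(\hat C^t\ne\tau^tC^t)\le\Lambda\epsilon$.*
- *(b) Suppose step $t+1$ is an $A'$-step, and let $0<\zeta\le1$. Then $(\tau^t,\tau(C^t,A'))$ is a $\zeta$-match for $A'$, except with probability $\Lambda\epsilon/\zeta^2$.*

*Proof.* (a) Lemma A.1(e) gives $\mathbb E\,D(X^{t-1},A)\le4N\epsilon$. Condition on the history up to and including $R^{t-1}$. Then $C^{t-1}$ has a noisy product law.

Let $\bar D(u)$ be the conditional mean of $D(X^{t-1},A)$ given $C^{t-1}=u$. Each state $u$ emits a frame $x_u$ with $D(x_u,A)\le\bar D(u)$. Lemma A.2 gives

$$
\mathrm{err}(c,A)\le\Lambda\sum_{u\in B_{2d}(c)}\bar D(u).
$$

Average over $c$ using Lemma A.1(a), and then over the history.

(b) Choose $\delta=\zeta^2/\Lambda$ so small that the second bound of Lemma A.2 is at most $\zeta$. Condition on the history up to and including $R^t$. This fixes $\sigma=\tau^t$, and $C^t$ has a noisy product law.

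Call a frame *bad* if $\hat\phi(x)\ne\sigma\phi(x)$ or $D(x,A')>\delta$. By (a) and Markov's inequality, $X^t$ is bad with overall probability at most $\Lambda\epsilon/\zeta^2$. Call a state bad if all the frames it can emit under $R^t$ are bad. By Lemma A.1(a), the ball $B_{2d}(C^t)$ contains a bad state with overall probability at most $\Lambda\epsilon/\zeta^2$.

If it contains none, apply Lemma A.2 with frames $x_u$ that are not bad. Since $\hat\phi(x_u)=\sigma u$, this gives the first inequality of (2) on the ball. The second follows there from Lemma A.1(d). Each inequality involves at most $2d$ coordinates of $u$, and the ball contains every assignment to those coordinates. So (2) holds on all of $\mathcal C$. ∎

#### A.2.4 Alignment by interaction patterns

Call $(\sigma,(\tau_A)_A)$ a *full match* if $(\sigma,\tau_A)$ is a $\gamma/3$-match for every family $A$.

**Lemma A.4.** *Assume the conditions of Theorem 3.5, and that a full match exists. Then all $\tau_A$ in all full matches permute the variables by the same $\pi^\star$, and $\hat f_{\pi^\star(i)}\in\{f_i,1-f_i\}$. At most one $\sigma$ with permutation $\pi^\star$ is the first entry of a full match.*

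*Proof.* Fix a full match. Call $m_{i,b}$ and $\hat m_{j,b'}$ *partners* if $\operatorname{dist}(m_{i,b},\hat m_{j,b'}\circ\sigma)\le\gamma/3$. Every true mechanism is used by some action, so it has a partner. By asymmetry, every fitted mechanism has at most one. Both models have $2K$ mechanisms, so the partners form a perfect matching.

For $r\in A$, the relabeling $\tau_A$ pairs the $K$ true mechanisms used by $r$ with the $K$ fitted mechanisms used by $r$, and these pairs are partners. Hence partners are used by exactly the same actions. The $2K$ true sets of actions are distinct, so $f$ and $\hat f$ alone determine the matching. Complementary sets belong to the same true variable. This proves the first claim.

Now let $\sigma$ and $\sigma'$ have permutation $\pi^\star$ and begin full matches. The partners are the same in both. By the triangle inequality, $\rho=\sigma^{-1}\sigma'$ satisfies $\operatorname{dist}(m\circ\rho,m)\le2\gamma/3$ for every true mechanism $m$. Since $\rho$ permutes only values, asymmetry gives $\rho=\mathrm{id}$. ∎

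*Proof of Theorem 3.5.* Each word of length five is played with probability at least $N^{-5}$, so the model fits to within $N^5\epsilon$ under each.

Fix a word and $t\in\{2,3,4\}$. The law of the first $t$ steps does not depend on the next family. So Lemma A.3(b) and a union bound show that $(\tau^t,(\tau(C^t,A))_A)$ is a full match, except with probability $\Lambda\epsilon$.

Suppose this holds for all three $t$. Then $\tau^3$ and $\tau^4$ each occur as some $\tau_A$ in one full match, and as the first entry of another. By Lemma A.4, both equal a relabeling $\tau^\star$ that depends only on the two models. Lemma A.3(a) now gives the first bound, and Lemma A.4 gives the claim about patterns.

For the mechanisms, take a word whose fourth letter is $A$, and let $\zeta=\Lambda\sqrt\epsilon$ (or any $\zeta>0$ if $\epsilon=0$). For $\epsilon\le1/\Lambda$, with positive probability $\tau^3=\tau^4=\tau^\star$ and this pair is a $\zeta$-match for $A$. So $(\tau^\star,\tau^\star)$ is a $\zeta$-match for every $A$. ∎

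#### A.2.5 Few test words suffice

Let $T$ be the true tables, and assume $\xi\le\gamma\eta/5$. We first show that

$$
(\mathrm{id},\tau)T_A=T_A\quad\Longrightarrow\quad\tau=\mathrm{id}. \tag{3}
$$

Suppose $\tau$ moves $(i,a)$, and pick $a'\ne a$. Form $\lambda$ by adding $1$ at $(i,a)$ and $\tau(i,a')$, and subtracting $1$ at $(i,a')$ and $\tau(i,a)$. This array is admissible in Definition 3.2, and its entry at $(i,a)$ is positive. Probabilities in the same cell have logarithms within $\xi/\eta$. So $|F_\lambda|\le2\xi/\eta<\gamma/2$ on $\mathcal C\times A$, contradicting variability.

**Lemma A.5.** *Suppose every $\hat T$ fitted in Section 4.2 satisfies $\bigcap_{w\in W}\mathrm{Iso}_w(T,\hat T)\ne\emptyset$ for the current $W$. Then the loop stops with $|W|\le L:=N+N\log_2|G|$.*

*Moreover, let $m\le H-2$. If $\sigma\in\mathrm{Iso}_w(T,T')$ for all $w\in W$ of length at most $m$, then the same holds for all words of length at most $m$.*

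*Proof.* Chains $(\sigma_k)$ can be composed and inverted. Hence $\sim_w$ is an equivalence relation, $\mathrm{Iso}_w(T,T)$ is a group, and $T\sim_wT'$ implies $\mathrm{Iso}_w(T,T')=\mathrm{Iso}_w(T,T)$. Also, for every word,

$$
\sigma\in\mathrm{Iso}_w(T,T')\iff T\sim_w(\sigma^{-1},\sigma^{-1})T', \tag{4}
$$

where the pair acts on all tables of $T'$.

Let $\mathcal V=\{T':T\sim_wT'\text{ for all }w\in W\}$. A word $w$ is open for $(T,W)$ exactly when $\mathcal V$ meets two classes of $\sim_w$. This property does not change if $T$ is replaced by another member of $\mathcal V$, or by $(\sigma,\sigma)T$. By (4) and the hypothesis, $\hat T$ and $T$ therefore have the same open words.

For $\rho=(\rho_A)_A$, let $T^\rho$ have the tables $(\mathrm{id},\rho_A)T_A$. We claim that at all times

$$
\mathcal V=\Big\{T^\rho:\rho\in\prod_AG_A\Big\}\quad\text{for some subgroups }G_A\le G.
$$

Initially $W$ consists of the one-letter words, and the claim holds with $G_A=G$.

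Suppose the word $Aw$ is added. It is a shortest open word, so $w$ is not open. Thus $\mathrm{Iso}_w(T,T^\rho)=\mathrm{Iso}_w(T,T)$ for all $T^\rho\in\mathcal V$. For these, (3) gives

$$
T\sim_{Aw}T^\rho\iff\rho_A\in\mathrm{Iso}_w(T,T).
$$

Adding $Aw$ therefore replaces $G_A$ by $G_A\cap\mathrm{Iso}_w(T,T)$. This subgroup is proper because $Aw$ was open, so it is at most half as large. There are at most $N\log_2|G|$ additions.

The set of open words only shrinks, so words are added in order of nondecreasing length. For $m\ge1$, there is thus a moment when $W$ consists of exactly the final test words of length at most $m$, and no word of length at most $m$ is open. Applying (4) at that moment proves the last claim. The case $m=0$ is trivial. ∎

**Lemma A.6.** *If $\sigma\in\mathrm{Iso}_w(T,\hat T)$ for all words of length at most $m$, then $|\hat V_m(\sigma u)-V_m(u)|\le m^2Kv\xi$ for all $u$.*

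*Proof.* We use induction on $m$, the case $m=0$ being trivial. By (3), each family has a unique $\tau_A$ with $\hat T_A=(\sigma,\tau_A)T_A$. Uniqueness implies that $\tau_A\in\mathrm{Iso}_w(T,\hat T)$ for all words of length at most $m-1$.

Let $r\in A$. The mean rewards at $u$ and $\sigma u$ differ by at most $\xi$. After relabeling by $\tau_A$, the next-state laws differ by at most $Kv\xi$ in total variation. Hence

$$
|\hat Q_m(\sigma u,r)-Q_m(u,r)|\le\xi+(m-1)Kv\xi+(m-1)^2Kv\xi\le m^2Kv\xi.
$$

Maximize over $r$. ∎

#### A.2.6 Putting everything together

*Proof of Theorem 3.6.* By sparsity, the true $p$ and $y$ take at most $M=2KNv^{d+1}$ different values. Set

$$
\xi=\min\Big\{\frac{\gamma\eta}5,\frac{\alpha}{4N^2H^3Kv}\Big\},\qquad\zeta=\frac{\xi}{40M}.
$$

With probability at least $19/20$, none of these values is within $\zeta$ of a grid point. Then every $\zeta$-match $(\sigma,\tau)$ for $A$ satisfies $\hat T_A=(\sigma,\tau)T_A$ exactly.

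Let $\epsilon>0$ be chosen below, and put $\theta=(LH+1)\Lambda\epsilon/\zeta^2$, with $\Lambda$ from Lemma A.3. Abort if $|W|$ ever exceeds $L$, so that there are at most $L+H$ fits. Take

$$
n=\big\lceil2\log\big(20(L+H)|\mathcal H|\big)/\epsilon\big\rceil .
$$

By Lemma A.1(f), with probability at least $19/20$ every fitted model fits to within $\epsilon$ under all of its policies. Assume both good events.

**The test words.** Apply Lemma A.3(b) at each letter of $w\in W$. It shows that $\tau^2\in\mathrm{Iso}_w(T,\hat T)$, except with probability $H\Lambda\epsilon/\zeta^2$. The law of $\tau^2$ does not depend on $w$. If $\theta<1$, some relabeling therefore lies in all these sets, and Lemma A.5 applies.

**One stage of the policy.** Fix $t$ and the model fitted at that stage. Take expectations under the policy that follows $\pi_0,\dots,\pi_{t-1}$ and then plays two uniformly random actions. It is a mixture of the fitted policies. For $k\le H$ put

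$$
\Delta_k=\mathbb E\,\big|\hat V_{H-k}(\hat C^k)-V_{H-k}(C^k)\big| ,
$$

so that $\Delta_H=0$.

Suppose $t+2<H$, and let $\sigma=\tau^{t+2}$. Its law does not depend on the test word that follows. By Lemma A.3, except with probability $\theta$, we have $\hat C^{t+2}=\sigma C^{t+2}$ and $\sigma\in\mathrm{Iso}_w(T,\hat T)$ for all test words of length at most $H-t-2$. Lemmas A.5 and A.6 give

$$
\Delta_{t+2}\le H^2Kv\xi+H\theta .
$$

For $k\in\{t,t+1\}$ with $k<H$, let

$$
\Gamma_k=\mathbb E\max_r\big|\hat Q_{H-k}(\hat C^k,r)-Q_{H-k}(C^k,r)\big|\ \ge\ \Delta_k .
$$

Each action value is the mean of the reward plus the value of the next frame, and this sum lies in $[0,H]$. By Lemma A.1(d,e), the two one-step laws differ by at most $2\sqrt\epsilon$ in expected total variation. Since $R^{k+1}$ is uniform, $\Gamma_k\le N(\Delta_{k+1}+2H\sqrt\epsilon)$. Applying this at most twice gives

$$
\Gamma_t\le N^2\big(H^2Kv\xi+H\theta+4H\sqrt\epsilon\big).
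$$

**The whole policy.** By telescoping, the loss of the final policy equals

$$
\sum_{t=0}^{H-1}\mathbb E\big[V_{H-t}(C^t)-Q_{H-t}(C^t,\pi_t(X^t))\big].
$$

Here $X^t$ has exactly the law used at stage $t$. Since $\pi_t$ is greedy, term $t$ is at most $2\Gamma_t$. The loss is therefore at most $\alpha/2+2N^2H^2(\theta+4\sqrt\epsilon)$.

Some $\epsilon$ with $1/\epsilon\le\Lambda(H/\alpha)^{O(1)}$ makes this at most $\alpha$ and ensures $\theta<1$. The number of episodes is at most $nN^2(L+1)(L+H)$, which is within the stated bound. ∎

### A.3 Proof of Theorem 6.1

Let $n=2^\ell$ be large. Both classes are indexed by a secret $s\in\{0,1\}^n$. Variables and actions are bits. An update $z\leftarrow f$ sets $z$ to $f$, evaluated at the previous state, and then flips it independently with probability $\eta$.

**(a) No variability.** Let $\eta=1/(20n^2)$ and $H=n+\ell+2$. The $K=5n-2$ variables start uniformly at random and consist of:

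- a register, with $w_1\leftarrow r$ and $w_k\leftarrow w_{k-1}$ for $2\le k\le n$;
- coins $a_1,\dots,a_n,b_1,\dots,b_{n-1}$, redrawn uniformly at every step;
- bits $e_k\leftarrow a_k(w_k\oplus s_k)\oplus b_{k-1}\oplus b_k$ for $k\le n$, where $b_0=b_n=0$;
- a complete binary tree of $n-1$ XOR gates with inputs $e_1,\dots,e_n$.

The reward is one minus the previous value of the root.

Apart from noise, the parity of $e^{t+1}$ is $\langle a^t,w^t\oplus s\rangle$ modulo 2. It is zero if $w^t=s$, and uniform otherwise. Call the event $w^t=s$ a *hit*. The expected return of any policy is

$$
\frac H2+\frac12(1-2\eta)^{2n-1}\,\mathbb E\,\#\{0\le t\le n:w^t=s\}.
$$

Entering $s$ into the register gains at least $0.42$ over $H/2$. So a $1/4$-optimal policy produces a hit with probability at least $1/(3(n+1))$.

For $w\ne s$, the noiseless linear map $(a,b)\mapsto e$ is onto $\mathbb F_2^n$. Indeed, $b$ generates all vectors of even weight, and some $a_k$ generates a unit vector. Extend this map to a linear bijection of $\mathbb F_2^{2n-1}$ whose first $n$ outputs are $e$. The observation function applies this bijection to the coins and shows all other variables unchanged. For $w=s$ it shows the state itself.

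The displayed coins are again fresh and uniform. Unless $w=s$, the next $e$ is a noisy copy of the first $n$ displayed coins. Until the first hit, frames and rewards thus follow a process that does not depend on $s$.

Draw $s$ uniformly. Run the algorithm for $m$ episodes, and its output policy for one more. A hit occurs with probability at most $(m+1)(H+1)2^{-n}$. A successful algorithm needs this probability to be at least $1/(6(n+1))$. Hence $m=2^{\Omega(K)}$.

**(b) Little noise.** Let $\eta=2^{-n}$ and $H=n+\ell+1$. A register of length $H$ starts at zero, with $w_1\leftarrow r\oplus w_H$ and $w_k\leftarrow w_{k-1}$. A complete binary tree of AND gates has the inputs $\mathbf 1[w_k=s_k]$, $k\le n$. The reward is the previous value of the root.

For a gate at level $l\in\{1,\dots,\ell\}$, define its *nominal value* as the AND of $\mathbf 1[w_{k+l}=s_k]$ over its leaves $k$. Start each gate at this value. Without flips, it equals its nominal value at all times. The observation function shows the register, and each gate XOR its nominal value.

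Every log-odds equals $\pm\log((1-\eta)/\eta)$, so $F_\lambda$ takes values in the integer multiples of a number exceeding 1. Each gate has its own pair of parents, with a nonzero mixed difference. Each register cell has its own single parent. Hence $F_\lambda$ is nonconstant for $\lambda\ne0$, and variability holds with $\gamma=1$.

Now call the event $(w_{\ell+1},\dots,w_{\ell+n})=s$ a hit. Until the first flip or hit, the frames depend only on the actions, and all rewards are zero. For uniform $s$, a flip or hit occurs within $m+1$ episodes with probability at most $(m+1)(H+1)(K+1)2^{-n}$.

The optimal return is at least $1-KH\eta$. So a $1/4$-optimal policy meets a flip or hit with probability at least $1/(2H)$. Again $m=2^{\Omega(K)}$. ∎
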